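\documentclass[pre,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Silent synapses and the exact price of synaptic precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perceptron with continuous excitatory synapses, loaded to capacity, sets half
of its weights to zero. We ask what becomes of these silent synapses when the
weights are restricted to $\{0,1,\dots,L\}$, and what they contribute to the
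capacity. We consider independent $0/1$ patterns with fixed coding rates and no
robustness margin, and let the number of synapses diverge before $L$. We prove
that the relative loss of capacity is $(c_*+o(1))\sqrt{\log L}/L$, with an
explicit constant $c_*$. We also prove that the fraction of zero weights at
capacity does not tend to one half: a finite fraction of the synapses stays on
the lowest nonzero levels, with an explicit Bose--Einstein profile. For unbiased
outputs, $c_*\approx0.294$ and the silent fraction tends to about $0.463$.
Finally, the best choice of $K$ nonnegative states loses a fraction of order
$1/K$ of the capacity, whereas the replica-symmetric zero-entropy criterion
predicts a loss $O(1/K^2)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two constraints are commonly imposed on the perceptron to bring it closer to a
biological neuron. The first is Dale's principle: an excitatory synapse cannot
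become inhibitory. For continuous weights and unbiased patterns this reduces the
capacity from $2$ to $1$ pattern per synapse \cite{gardner,amit}. It also makes
half of the synapses silent at capacity, and more than half if a robustness
margin is required \cite{brunel}. The second constraint is finite precision.

Baldassi, Gerace, Lucibello, Saglietti and Zecchina \cite{source} imposed both,
taking weights in $\{0,\dots,L\}$. They computed the capacity $\alpha_c(L)$ as
the load at which the replica-symmetric (RS) entropy vanishes, following
\cite{km,gs}, and found that it saturates after a few bits. For unbiased patterns
they reported the tentative fit $\alpha_c\simeq1-0.5\,L^{-0.85}$.

Since the capacity tends to its continuous value, one might expect the silent
fraction to do the same. We show that it does not. The silent synapses are a
reservoir of entropy, and a discrete perceptron at capacity must draw on it,
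however large $L$ is. Accounting for this reservoir gives the exact rate at which
the capacity saturates (Theorem~\ref{thm:cap}) and the limiting occupation of each
low level (Theorem~\ref{thm:profile}). If the states may be placed freely, the same
reservoir makes the zero-entropy criterion predict the wrong exponent
(Theorem~\ref{thm:alph}).

The closest rigorous results concern other models. For $\pm1$ weights, the value
predicted in \cite{km} was established by Ding and Sun \cite{ds} and Huang
\cite{huang} under numerical conditions, of which Shmalo \cite{shmalo} has
announced a computer-assisted verification. Universality in the pattern
distribution for that model is due to Nakajima and Sun \cite{ns}. Stojnic
\cite{stojnic} proved upper bounds for $\pm1$ and $0/1$ weights which lie above the
zero-entropy values. Altschuler, Ascoli and Perkins \cite{aap} found a sharp
threshold for integer points in centrally symmetric random polytopes, in a regime
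where the first moment is exact. For one-sided constraints, discrepancy theory
gives integer feasibility results up to constant factors \cite{cv}, as well as
algorithms \cite{lsz}. To our knowledge, no earlier work determines the leading
finite-precision correction for excitatory synapses or the occupation of their
lowest states.

Our proofs combine several known ideas. We expand around the continuous optimum
and charge each slack its Lagrange multiplier, as in Gomory's corner relaxation
\cite{gomory} and in work on random integer programs \cite{df,bdht}. We compute
moments conditionally on a message-passing iteration, as in
\cite{bolthausen,ds,huang}. The second moment resembles that of the symmetric
perceptron \cite{apz}, and it is completed by concentration as in \cite{frieze}.
The simplification at large $L$ is that the problem can be localized to a bounded
number of levels around the continuous optimum. The second-moment condition then
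becomes a one-variable inequality, which we verify by hand for all coding rates.

Section~\ref{sec:model} defines the model. Section~\ref{sec:equal} presents the
results for equally spaced states and Section~\ref{sec:arb} those for arbitrary
states. The proofs are in the Appendices.

\section{Model\label{sec:model}}

Fix coding rates $f,f'\in(0,1)$. There are $N$ synapses and
$M=\lfloor\alpha N\rfloor$ patterns. The inputs $\xi_i^\mu\in\{0,1\}$ have mean
$f$, the outputs $\sigma^\mu\in\{0,1\}$ have mean $f'$, and all are independent.
We write $s^\mu=2\sigma^\mu-1$. Given a finite set of states
$\cL\subset[0,\infty)$, a vector $w\in\cL^N$ is a \emph{solution} with threshold
$\theta$ if
\begin{equation}
\mathbf 1\{\xi^\mu\cdot w>\theta N\}=\sigma^\mu\qquad\text{for all }\mu\le M .
\end{equation}
The main text of \cite{source} takes $f'=f$ and $\cL=\{0,\dots,L\}$.

``With high probability'' (w.h.p.) refers to $N\to\infty$ with everything else
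fixed. Let $\alpha_-(\cL)$ be the supremum of the loads at which, for some fixed
$\theta$, a solution exists w.h.p. Let $\alpha_+(\cL)$ be the infimum of the loads
at which w.h.p.\ there is no solution for any $\theta$. Then
$\alpha_-\le\alpha_+$. We bound $\alpha_-$ from below and $\alpha_+$ from above,
so we need not assume that the transition is sharp.

Let $Z$ be a standard Gaussian and $s$ an independent sign with
$\Prob(s=1)=f'$. Let $b_*$ minimize $\E(Z-sb)_+^2$, and put $G=Z-sb_*$.
Stationarity and Gaussian integration by parts give
\begin{equation}
\E\,sG_+=0,\qquad V_*:=\E G_+^2=\Prob(G>0).\label{eq:stat}
\end{equation}
The Gardner capacity for continuous nonnegative weights is
$\alpha_\infty=1/(2V_*)$. We measure the distance from it by
\[
\varepsilon=1-\alpha/\alpha_\infty .
\]
Finally, let $U$ be distributed as $G$ conditioned on $G>0$, and let
$\bar U=e^{\E\log U}$. Since $\E U^2=1$, we have $\bar U\le\E U\le1$. For
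$f'=1/2$ one has $b_*=0$, $\alpha_\infty=1$ and $U\sim|Z|$.

\section{Equally spaced states\label{sec:equal}}

\subsection{Critical capacity for a large number of states}

The geometric law proportional to $e^{-xk}$ on $k=0,1,\dots$ has entropy
$\mathfrak h(x)=x/(e^x-1)-\log(1-e^{-x})$. For $\beta>0$ define
\begin{equation}
H(\beta)=\E\,\mathfrak h(\beta|Z|),\qquad
S(\beta)=\frac32-\log(\beta\bar U)+H(\beta),\qquad
B(\beta)=\frac1\beta+\E\frac{|Z|}{e^{\beta|Z|}-1}.\label{eq:SB}
\end{equation}
The function $S$ decreases strictly from $+\infty$ to $-\infty$. Let $\beta_*$ be
its zero, and set $B_*=B(\beta_*)$ and $c_*=2\sqrt2\,B_*$.

\begin{theorem}\label{thm:cap}
For fixed $f,f'\in(0,1)$, as $L\to\infty$,
\[
\alpha_\pm(\{0,\dots,L\})
=\alpha_\infty\left(1-(c_*+o(1))\frac{\sqrt{\log L}}{L}\right).
\]
\end{theorem}

For $f'=1/2$ one finds $\beta_*\approx10.8$ and $c_*\approx0.294$. The asymptotic
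exponent is thus $1$. The local exponent of $\sqrt{\log L}/L$ is $1-1/(2\log L)$,
which is close to the fitted value $0.85$ when $L$ is a few tens. The theorem
itself makes no statement about that range.

\subsection{Fewer than half of the synapses are silent}

For $k=0,1,2,\dots$ let
\begin{equation}
\pi_k=\frac12\,\E\left[e^{-k\beta_*|Z|}\left(1-e^{-\beta_*|Z|}\right)\right].
\end{equation}

\begin{theorem}\label{thm:profile}
Fix $f,f'\in(0,1)$, and let the loads $\alpha_L$ satisfy
$(1-\alpha_L/\alpha_\infty)L/\sqrt{\log L}\to c_*$. For every $k\ge0$ and $\eta>0$
and all sufficiently large $L$, w.h.p.\ every solution $w\in\{0,\dots,L\}^N$ at
load $\alpha_L$, with any threshold, satisfies
\[
\left|\frac1N\#\{i:w_i=k\}-\pi_k\right|\le\eta .
\]
\end{theorem}

By Theorem~\ref{thm:cap} this applies to $\alpha_L=\alpha_--L^{-2}$, where
solutions exist w.h.p. The statement covers all solutions, so it does not depend on
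the learning rule.

We have $\sum_k\pi_k=1/2$, $\pi_0<1/2$, and $\pi_k\sim1/(\sqrt{2\pi}\beta_*k^2)$
for large $k$. For unbiased outputs,
\[
\pi_0\approx0.463,\qquad\pi_1\approx0.018,\qquad\pi_2\approx0.006 .
\]
The atom of mass $1/2$ in the continuous weight distribution therefore has an
internal structure. About $3.7\%$ of all synapses are active, yet negligibly weak
compared with the mean weight.

\subsection{Origin of the formulas}

The following outline is only a guide to the proofs. Near $\alpha_\infty$ the
continuous optimum is $w_i\approx\Lambda(h_i)_+$, where the fields $h_i$ are
Gaussian and $\Lambda$ is a scale. With $n=N/2$, there are about $n$ active
synapses, $n$ silent ones and $n$ tight patterns. Let $y_\mu$ be the normalized
stabilities of the tight patterns. Their Lagrange multipliers $g_\mu$ are
distributed as $U$. By duality, every solution on this scale obeys
\begin{equation}
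\sum_{\mu\ \rm tight}g_\mu y_\mu+\sum_{i\ \rm silent}|h_i|w_i\lesssim nB,
\qquad B=\varepsilon\Lambda/2 .\label{eq:outline}
\end{equation}
Entropy is maximized when the $y_\mu$ are exponential with rates $\beta g_\mu$ and
the silent weights are geometric with rates $\beta|h_i|$. This spends the budget
$B(\beta)$. In units of $n$, the stabilities contribute an entropy
$1-\log(\beta\bar U)$ and the silent weights contribute $H(\beta)$. The change of
variables from stabilities to active weights contributes $1/2$, through the
determinant of a square Gaussian matrix. The total is $S(\beta)$, so integer
solutions should exist when $\varepsilon>2B_*/\Lambda$.

The scale $\Lambda$ is limited by the top state. Clipping the weights at
$L=T\Lambda$ costs about $e^{-T^2/2}$ in capacity, which forces
$T\sim\sqrt{2\log L}$. An analogous balance is known in uniform quantization
\cite{hn}.

\section{Arbitrary states\label{sec:arb}}

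It is natural to ask how much can be gained by spacing the states unevenly. The
replica computation of \cite{source} is formulated for any set $\cL$. With
$\Psi(x)=\Prob(Z>x)$, and with the order of extremization made explicit, its RS
entropy is
\begin{equation}
\Phi_{\rm RS}=\sup_{Q>0,\,b}\ \inf_{0\le q<Q}\ \sup_{\hat q\ge0}\ \inf_{\hat Q}
\left\{\frac{\hat qq}2-\hat QQ
+\E\log\sum_{l\in\cL}e^{(\hat Q-\hat q/2)l^2+\sqrt{\hat q}Zl}
+\alpha\,\E\log\Psi\!\left(\frac{\sqrt qZ-sb}{\sqrt{Q-q}}\right)\right\}.
\label{eq:RS}
\end{equation}

\begin{theorem}\label{thm:alph}
For fixed $f,f'\in(0,1)$ there are $c,C>0$ such that the following hold for all
large $K$.
\begin{enumerate}
\item[(i)] Every $\cL\subset[0,\infty)$ with at most $K$ states has
$\alpha_+(\cL)\le\alpha_\infty(1-c/K)$.
\item[(ii)] Some such $\cL$ has $\alpha_-(\cL)\ge\alpha_\infty(1-C/K)$, and has
$\Phi_{\rm RS}>0$ for all $\alpha\le\alpha_\infty(1-C/K^2)$.
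\end{enumerate}
\end{theorem}

Uneven spacing thus removes the factor $\sqrt{\log L}$ but cannot improve the
exponent. For the set in (ii), the RS entropy is positive at loads where there is
no solution. That set has half of its states crowded near zero.
Equation~\eqref{eq:RS} counts the entropy which the silent synapses gain from these
states, although moves among them are too small to correct the rounding of the
active synapses. This is why the outline in Section~\ref{sec:equal} needs a
second-moment argument. For equal spacing, Lemma~\ref{lem:pair} shows that all of
the entropy $H(\beta)$ can be used.

\section{Conclusions}

At high precision, each additional bit roughly halves the capacity lost by an
excitatory perceptron, even if the states are placed optimally. For equally spaced
states the prefactor is explicit. To attain it, the neuron must activate a
definite fraction of the synapses that the continuous theory leaves silent.

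Our results are asymptotic and give no estimate of the corrections at small $L$.
The existence proof is not an algorithm, and we have not determined the behaviour
of the transition $\alpha_U$ of \cite{source} on the scale $\sqrt{\log L}/L$. The
optimal constant in Theorem~\ref{thm:alph} also remains open.

\appendix

\section{Reduction to Gaussian patterns\label{app:red}}

Put $n=N/2$ and $\omega=1-\varepsilon=2\alpha V_*$. We write $|x|$ and $|x|_1$ for
the Euclidean and $\ell^1$ norms, $\|x\|=|x|/\sqrt n$, $x_\pm=\max(\pm x,0)$, and
$\bar w=N^{-1}\sum_iw_i$. Scalar functions act coordinatewise, and $P_E$ is the
orthogonal projection on $E$. Constants $c,C$ may depend on $f,f'$. We always have
$\alpha\le\alpha_\infty$.

Let $A_{\mu i}=s^\mu(\xi_i^\mu-f)/\sqrt{nf(1-f)}$, and let $s$ also denote the
vector $(s^\mu)$. Then
\begin{equation}
s^\mu(\xi^\mu\cdot w-\theta N)=\sqrt{nf(1-f)}\,(Aw+bs)_\mu,\qquad
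b=\frac{N(f\bar w-\theta)}{\sqrt{nf(1-f)}}.\label{eq:stab}
\end{equation}
The \emph{Gaussian model} replaces $A$ by a matrix with independent
$\mathcal N(0,1/n)$ entries, independent of $s$. In both models the operator norm
of $A$ is at most $C$ w.h.p. Since both labels have positive frequency,
$\|(Aw+bs)_-\|\le\delta$ then implies $|b|\le C(\|w\|+\delta)$.

\begin{lemma}\label{lem:univ}
Fix $\kappa\ge0$. Let $\Xi=\min\|(\kappa-Aw-bs)_+\|^2$, where the minimum is over a
deterministic set of $e^{O(N)}$ pairs $(w,b)$ with uniformly bounded entries. If
$x<x'$, then $\Prob(\Xi\le x)$ in either model is at most
$\Prob(\Xi\le x')+o(1)$ in the other.
\end{lemma}

\begin{proof}
We use Lindeberg's method, as in \cite{kmo}, conditionally on $s$. Choose a smooth
$\ell\ge0$, uniformly within $\eta$ of $(\kappa-y)_+^2$, with $\ell'',\ell'''$
bounded and $|\ell'|\le C(1+\ell)$. With $y=Aw+bs$, the free energy
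\[
F=-\frac\eta n\log\sum_{(w,b)}\exp\Big(-\eta^{-1}\sum_\mu\ell(y_\mu)\Big)
\]
is within $O(\eta)$ of $\Xi$. For a smooth step function $\chi$, the third
derivative of $\chi(F)$ in $A_{\mu i}$ is at most
$C_\eta n^{-1}\langle(1+\ell(y_\mu))^3\rangle$ in absolute value, where
$\langle\cdot\rangle$ is the Gibbs average. The Gibbs factor of row $\mu$ decreases
with $\ell(y_\mu)$, so deleting it can only increase this average. After the
deletion the Gibbs measure is independent of row $\mu$, and $y_\mu$ has bounded
moments. Exchanging one entry therefore changes $\E\chi(F)$ by $O(n^{-5/2})$.
There are $O(n^2)$ entries, and $\eta$ is arbitrary.
\end{proof}

Call a deterministic set $\cS$ of $e^{O(N)}$ vectors with bounded entries
\emph{excluded} if, for some $\delta>0$, w.h.p.\ in the Gaussian model no
$w\in\cS$ and $b\in\R$ satisfy $\|(Aw+bs)_-\|\le\delta$. By
Lemma~\ref{lem:univ}, with $b$ on a grid of mesh $1/N$, an excluded set w.h.p.\
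contains no solution of the original model.

For every $\cL$ and $\alpha>0$ there is also an $r_0>0$ such that w.h.p.\ no
solution has $\|w\|<r_0$. Indeed, such vectors have mostly zero entries, so there
are at most $e^{\eta N}$ of them, with $\eta\to0$ as $r_0\to0$. Each produces at
most $M+1$ output sequences as $\theta$ varies, and each sequence is correct with
probability at most $\max(f',1-f')^M$.

The next lemma turns approximate solutions into exact ones. Let $I_0$ consist of
the first $2\lfloor\gamma N/2\rfloor$ coordinates.

\begin{lemma}\label{lem:repair}
Fix $\kappa>0$ and let $\gamma>0$ be small enough in terms of $f,f',\kappa$. In the
original model the following holds w.h.p. Whenever
$\|(\kappa-Aw-bs)_+\|\le\gamma^2$ and $t\in[1,3]$, there is $x\in[0,4]^N$,
supported on $I_0$, with $\sum_ix_i=t|I_0|$ and $A(w+x)+bs\ge\kappa/2$.
\end{lemma}

\begin{proof}
The entries of $A\mathbf 1_{I_0}$ are independent and subgaussian, with variance
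parameter $O(\gamma)$. Hence w.h.p.\
$\|(3|A\mathbf 1_{I_0}|-\kappa/4)_+\|\le\gamma^2$, the absolute value being taken
coordinatewise. The vector $e=(3\kappa/4-A(w+t\mathbf 1_{I_0})-bs)_+$ then has
$\|e\|\le2\gamma^2$.

Pair the columns of $A$ in $I_0$, and let $D$ be the matrix of their differences.
It suffices to find $z\in[-1,1]^{|I_0|/2}$ with $Dz\ge e-\kappa/4$, and to take
$x=t\mathbf 1_{I_0}+(z,-z)$. If there is no such $z$, separation gives
$\lambda\ge0$ with $\|\lambda\|=1$ and
\[
|D^T\lambda|_1+\tfrac\kappa4|\lambda|_1<\lambda\cdot e\le2\gamma^2n .
\]
Then $Y<2\gamma^2$, where $Y$ is the minimum of $|D^T\lambda|_1/n$ over
$\|\lambda\|=1$, $|\lambda|_1/n\le8\gamma^2/\kappa$. The variable $Y$ does not
depend on $w,b,t$.

For fixed $\lambda$, each entry of $D^T\lambda$ has variance $2$ and bounded fourth
moment, so $\E|D^T\lambda|_1/n\ge c\gamma$. Symmetrization and contraction give
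$\E Y\ge c\gamma-2\,\E\sup_\lambda\lambda\cdot D\epsilon/n$, where $\epsilon$ is a
vector of random signs. The supremum is at most
$8\gamma^2/\kappa+\|(|D\epsilon|-1)_+\|$, whose mean is $O(\gamma^2)$.
Resampling column $j$ increases $Y$ by at most $|D'_j\cdot\lambda|/n$, where
$\lambda$ is the old minimizer and $D_j'$ the new column. The Efron--Stein
inequality gives $\operatorname{Var}Y=O(1/n)$. Thus $Y>2\gamma^2$ w.h.p.
\end{proof}

We also use the rounding theorem of Spencer \cite{spencer} and Lov\'asz, Spencer
and Vesztergombi \cite{lsv}. For any $M\times k$ matrix $X$ with entries in
$[-1,1]$ and any $x\in[0,1]^k$, there is $x'\in\{0,1\}^k$ with
\begin{equation}
\max_\mu|(X(x-x'))_\mu|\le C\sqrt{k\log(2+M/k)} .\label{eq:spencer}
\end{equation}

\section{The continuous reference point\label{app:amp}}

In this appendix $A$ is Gaussian. Let $\hat A$ be $A$ with one extra independent
column of the same law. Fix $\varsigma\in[0,1]$, and for $x\in\R^N$ write
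$\hat x=(x,\varsigma\sqrt N\bar x)\in\R^{N+1}$. When $\varsigma=0$ we drop the
extra coordinate. For Lipschitz functions $\phi,u$ set
\[
p=2\,\E\phi(Z)^2+2\varsigma^2(\E\phi(Z))^2,\qquad q=2\alpha\,\E u(G)^2 .
\]
Start from an independent standard Gaussian vector $h^0$, with the convention
$u(g^{-1})=0$, and iterate
\begin{equation}
\sqrt p\,(g^t+b_*s)=-\hat A\,\widehat{\phi(h^t)}+\frac{2\,\E\phi'(Z)}{\sqrt q}\,u(g^{t-1}),
\qquad
\sqrt q\,h^{t+1}=A^Tu(g^t)+\frac{2\alpha\,\E u'(G)}{\sqrt p}\,\phi(h^t).
\label{eq:amp}
\end{equation}

\begin{lemma}\label{lem:amp}
Suppose that $\E\phi(Z)\ne0$, $\E u(G)\ne0$ and
\begin{equation}
\frac{2\,\E\phi'(Z)^2}{p}\cdot\frac{\E u'(G)^2}{\E u(G)^2}\le1 .\label{eq:AT}
\end{equation}
For every $\delta>0$ there are a $\sigma$-field $\cF$, vectors $h,g$, and subspaces
$\cP\subset\{\hat x:x\in\R^N\}$ and $\cU\subset\R^M$ of dimension bounded in $N$,
with the following properties.
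\begin{enumerate}
\item[(a)] The empirical laws of $h$ and $(g,s)$ converge in probability, in
quadratic Wasserstein distance, to the laws of $Z$ and $(G,s)$.
\item[(b)] W.h.p.\ $h$ and $g$ satisfy \eqref{eq:amp}, with the time indices
removed, up to errors of norm $\|\cdot\|$ at most $\delta$.
\item[(c)] The objects $s,h,g,\cP,\cU,\hat A\cP,\hat A^T\cU$ are $\cF$-measurable.
There is a copy $\tilde A$ of $\hat A$, independent of $\cF$, with
$P_{\cU^\perp}(\hat A-\tilde A)P_{\cP^\perp}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to an error of norm $o(1)$, the extra column adds the same independent Gaussian
vector at every step, with variance $2\varsigma^2(\E\phi)^2$ per entry. We treat
this vector and $s$ as side information. The state evolution theorem for Lipschitz
iterations \cite{bm,bmn} then gives the following. The empirical laws of
$(h^t)_{t\le t_0}$ and $(g^t+b_*s)_{t\le t_0}$ converge, in the sense of (a), to
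centred Gaussian laws with unit variances, the second being independent of $s$.
The correlations $c_t$ between $h^t$ and $h^{t+1}$ obey $c_0=0$ and
$c_{t+1}=F_u(F_\phi(c_t))$, and the correlation between $g^t+b_*s$ and
$g^{t+1}+b_*s$ is $F_\phi(c_t)$. Here
\[
F_\phi(c)=\frac{2\,\E\phi(Z)\phi(Z')+2\varsigma^2(\E\phi)^2}{p},\qquad
F_u(c)=\frac{\E u(Z-sb_*)u(Z'-sb_*)}{\E u(G)^2},
\]
where $Z,Z'$ are standard Gaussians with correlation $c$.

By Hermite expansion, $F_u\circ F_\phi$ is a probability generating function. It is
positive at $0$, and \eqref{eq:AT} says that its derivative at $1$ is at most $1$.
Its only fixed point in $[0,1]$ is therefore $1$, and $c_t\to1$. Taking $h=h^t$ and
$g=g^t$ for a large fixed $t$ proves (a) and (b).

Let $\cP$ and $\cU$ be spanned by the vectors $\widehat{\phi(h^j)}$ and $u(g^j)$,
$j\le t$. Let $\cF$ be generated by $s$, $h^0$ and the products of $\hat A$ or
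$\hat A^T$ with these vectors. Each vector is determined by the earlier products,
so (c) follows by successive Gaussian conditioning \cite{bolthausen}.
\end{proof}

For the upper bounds we take $\phi(z)=u(z)=z_+$. By \eqref{eq:stat}, condition
\eqref{eq:AT} holds, $q=2\alpha\,\E u'=\omega$, and $g_+\cdot s=o(n)$. Multiply the
second equation of \eqref{eq:amp} by $w$. For $y=Aw+bs$, with $\|w\|$ and $b$
bounded, we obtain
\begin{equation}
g_+\cdot y+\sqrt\omega\,h_-\cdot w=\varepsilon'\,h_+\cdot w+O(\delta n\|w\|)+o(n),
\qquad
\varepsilon'=\sqrt\omega-\frac\omega{\sqrt p}
=\frac\varepsilon2+O(\varepsilon^2+\varsigma^2).\label{eq:budget}
\end{equation}
This is the precise form of \eqref{eq:outline}.

\section{Upper bounds and the occupation of the lowest states\label{app:up}}

In the first three subsections, $\varepsilon L/\sqrt{\log L}\to2\sqrt2\,B$ for a
fixed $B>0$. We set
\[
T^2=2\log L-10\log\log L,\qquad\Lambda=L/T ,
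\]
so that $\varepsilon\Lambda/2\to B$.

\subsection{The scale of a solution}

\begin{lemma}\label{lem:scale}
For large $L$, the set of $w\in\{0,\dots,L\}^N$ with $\|w\|\ge r_0$ and with either
$\|w\|\ge\Lambda$ or $\bar w\le\|w\|/10$ is excluded.
\end{lemma}

\begin{proof}
Let $x=w/\|w\|$, and let $\lambda$ range over
$\{\lambda\ge0:\lambda\cdot s=0,\ \|\lambda\|=1\}$. Then
$\|(Ax+bs)_-\|\ge\max_\lambda(-\lambda\cdot Ax/n)$ for every $b$. By Gordon's
min--max inequality \cite{gordon} and Gaussian concentration, w.h.p.\ the minimum
of the right side over $x$ is at least
\[
\E\max_\lambda z\cdot\lambda/n-\E\max_xz'\cdot x/n-o(1),
\]
where $z,z'$ are standard Gaussian vectors. The first term is at least
$\sqrt\omega-o(1)$. To see this, take $\lambda$ proportional to $(z-b_*s)_+$,
rescaled by $1+o(1)$ on one label class so that $\lambda\cdot s=0$.

If $\|w\|\ge\Lambda$, then $0\le x_i\le T$, and
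\[
\frac{z'\cdot x}n\le\frac12+\frac1n\sum_i\max_{0\le t\le T}\Big(z_i't-\frac{t^2}2\Big)
\longrightarrow1-\E(Z-T)_+^2 .
\]
Here $\E(Z-T)_+^2$ is of order $(\log L)^{7/2}/L\gg\varepsilon$. If
$\bar x\le1/10$, then $z'\cdot x/n\le0.2+\|(z'-1)_+\|$, whose limit is below $0.6$.
Both limits are smaller than $\sqrt\omega$.
\end{proof}

A positive multiple of a solution is a solution, with a different threshold. So
w.h.p.\ every solution has an integer multiple in
\[
\cS=\big\{w\in\mathbb Z_{\ge0}^N:\ \Lambda/2\le\|w\|\le\Lambda,\ \
\bar w\ge\|w\|/10,\ \ \max_iw_i\le L\Lambda/r_0\big\}.
\]

\subsection{Conditional first moment}

Apply Lemma~\ref{lem:amp} with $\phi(z)=u(z)=z_+$ and $\varsigma=L^{-2/3}$, so that
$\varepsilon'\Lambda\to B$. Condition on $\cF$, and take $\beta=\beta_*$. In this
subsection and the next, $o(1)$ denotes errors that vanish as $N\to\infty$ and then
$\delta\to0$, at fixed $L$. Errors that vanish as $L\to\infty$ are written
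$o_L(1)$.

For $w\in\cS$ let $R=\|P_{\cP^\perp}(w,0)\|$. The vector
$(1,\dots,1,-\sqrt N/\varsigma)$ is orthogonal to $\cP$. Hence
\begin{equation}
\varsigma\Lambda/20\le\varsigma\bar w\le R\le\Lambda .\label{eq:Rrange}
\end{equation}
The lower bound diverges with $L$, which is the purpose of the extra column.

Suppose that $y=Aw+bs$ has $\|y_-\|\le\delta$, and that $\hat A$ and $\tilde A$
have operator norm at most $C$. By Lemma~\ref{lem:amp}(c), the vector
$y-\tilde AP_{\cP^\perp}(w,0)$ lies in a ball of bounded radius in
$\hat A\cP+\cU+\R s$. This ball has an $\cF$-measurable $\delta$-net of size
bounded in $N$. So $y$ is within $\delta$ of one of boundedly many Gaussian vectors
$y'$, each with covariance $R^2$ times the identity.

Put $\tau=\sqrt\delta$. By \eqref{eq:budget}, this $y'$ satisfies
\[
\sum_{\mu:\,g_\mu>0}\big[\beta(g_\mu+\tau)(y'_\mu)_++\tau^{-1}(y'_\mu)_-\big]
\le\beta\big(\varepsilon'h_+\cdot w-\sqrt\omega\,h_-\cdot w\big)+n\,o(1).
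\]
The density of $y'_\mu$ is at most $1/(\sqrt{2\pi}R)$. The exponential of minus the
$\mu$th summand has Lebesgue integral $1/(\beta(g_\mu+\tau))+\tau$. There are
$(\omega+o(1))n$ summands. By Markov's inequality, the conditional probability of
our supposition is at most
\begin{equation}
\exp\Big(\beta\varepsilon'h_+\cdot w-\beta\sqrt\omega\,h_-\cdot w
-n\omega\log(\sqrt{2\pi}\beta\bar UR)+n\,o(1)\Big).\label{eq:prob}
\end{equation}

We sum \eqref{eq:prob} over $w$, using $h_+\cdot w\le n(\Lambda+o(1))$. Divide
$\cS$ into boundedly many cells, in each of which $R$ and $P_\cP(w,0)$ are fixed up
to $\delta$. In a cell we have $\|w-x\|\le R+o(1)$ for a fixed $x\in\R^N$. We may
therefore multiply \eqref{eq:prob} by
\[
\exp\Big(\frac n2+n\,o(1)-\sum_{h_i>0}\frac{(w_i-x_i)^2}{2R^2}
-\tau\sum_{h_i\le0}w_i\Big)\ge1
\]
and then extend the sum to $\mathbb Z_{\ge0}^N$, where it factorizes.

Write $\vartheta(a)=\sum_{k\in\mathbb Z}e^{-ak^2}$. Poisson summation gives
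\begin{equation}
\sum_{k\in\mathbb Z}e^{-a(k-t)^2}\le\vartheta(a)=\sqrt{\pi/a}\;\vartheta(\pi^2/a)
\qquad(t\in\R).\label{eq:poisson}
\end{equation}
So a coordinate with $h_i>0$ contributes at most
$\sqrt{2\pi}R\,\vartheta(2\pi^2R^2)$. A coordinate with $h_i\le0$ contributes a
geometric series of rate $\beta\sqrt\omega|h_i|+\tau$. By \eqref{eq:Rrange}, both
$\log\vartheta(2\pi^2R^2)$ and $\varepsilon\log R$ are $o_L(1)$. For small
$\delta$, the exponential rate of the total, in units of $n$, is at most
\begin{equation}
\frac12+\beta_*B-\log(\beta_*\bar U)-\E\log\big(1-e^{-\beta_*|Z|}\big)+o_L(1)
=\beta_*(B-B_*)+o_L(1),\label{eq:rate}
\end{equation}
where we used $S(\beta_*)=0$. If $B<B_*$, the set $\cS$ is excluded for large $L$.
This proves the upper bound in Theorem~\ref{thm:cap}.

\subsection{Proof of Theorem~\ref{thm:profile}}

Now $B=B_*$, and the rate \eqref{eq:rate} is $o_L(1)$. Each of the following
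restrictions lowers it by an amount independent of $L$.

First, restrict to $h_+\cdot w\le(1-\eta')n\|w\|$, for a fixed $\eta'>0$. This
lowers the rate by $\beta_*B_*\eta'$.

Second, restrict to $|N^{-1}\#\{i:h_i\le0,\ w_i=k\}-\pi_k|>\eta/2$. After
normalization, the geometric series above are independent geometric laws, under
which this fraction has mean $\pi_k+o_L(1)$. By Hoeffding's inequality the rate is
lowered by $c\eta^2$.

For the remaining vectors, $\big\|w/\|w\|-h_+\big\|^2\le2\eta'+o(1)$. Fix $t>0$.
Since $k/\|w\|\le t/2$ for large $L$, the fraction of indices with $h_i>0$ and
$w_i=k$ is at most $t+C\eta'/t^2$. This is below $\eta/2$ for suitable $t$ and
$\eta'$. Hence the deterministic set of $w\in\cS$ whose fraction of entries equal
to $k$ differs from $\pi_k$ by more than $\eta$ is excluded.

Finally, let $w$ be a solution with $jw\in\cS$. The case $k=1$, $\eta=\pi_1/2$
shows that w.h.p.\ $jw$ has entries equal to $1$. So $j=1$, and the conclusion
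holds for $w$ itself. \qed

\subsection{Proof of Theorem~\ref{thm:alph}(i)}

Take $\varepsilon=c/K$. We show that $\{w\in\cL^N:\|w\|\ge r_0\}$ is excluded if
$c$ is small. The constants $C$ below do not depend on $\cL$, $K$ or $c$.

Use Lemma~\ref{lem:amp} with $\phi(z)=u(z)=z_+$, $\varsigma=0$, and $\delta$ small
in terms of $\varepsilon$ and $r_0$. Suppose that $\|(Aw+bs)_-\|\le\delta$. Put
$x=w/\|w\|$, $y=(Aw+bs)/\|w\|$, $\cT=\{\mu:g_\mu>0\}$ and $J=\{i:h_i<0\}$. Then
$|\cT|=\omega n+o(n)$ and $|J|=n+o(n)$. From \eqref{eq:budget} and $\|y\|\le C$,
\[
\sum_{\cT}(g_\mu+\varepsilon)|y_\mu|+\sum_J(|h_i|+\varepsilon)x_i\le C\varepsilon n .
\]
Now $\log(1+t)\le\lambda t+\log(1+1/\lambda)$ for $t\ge0$ and $\lambda>0$. Both
$\log(1+1/U)$ and $\log(1+1/|Z|)$ are integrable. Hence
\begin{equation}
\sum_\cT\log(1+|y_\mu|/\varepsilon)\le Cn,\qquad
\sum_J\log(1+x_i/\varepsilon)\le Cn .\label{eq:logs}
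\end{equation}

Round the coordinates of $x$ in $J$ down to multiples of $\varepsilon$. In the
other coordinates, round the factor $1/\|w\|$ to a grid of mesh $1/N$, and do the
same with the offset $b/\|w\|$. This moves $x$ by at most $2\varepsilon$ and $y$ by
at most $C\varepsilon$, so \eqref{eq:logs} persists with a larger $C$.

The rounded pairs lie in a deterministic family of size at most
$e^{Cn}K^{n+o(n)}$. Indeed, there are at most $2^N$ choices of $J$ and
$K^{n+o(n)}$ choices outside $J$. On $J$, \eqref{eq:logs} leaves at most
$e^{2Cn}(\sum_{k\ge0}(1+k)^{-2})^{|J|}$ choices.

Fix a member of the family with $\|x\|\ge1/2$, and one of the at most $2^M$ sets
$\cT$. The $y_\mu$ are then independent with densities at most $1$, so
$\E(1+|y_\mu|/\varepsilon)^{-2}\le2\varepsilon$. The first inequality in
\eqref{eq:logs} has probability at most $e^{2Cn}(2\varepsilon)^{|\cT|}$. Since
$\varepsilon^\omega\le2\varepsilon$, the union bound is
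$(CK\varepsilon)^ne^{o(n)}$. It tends to zero for small $c$. \qed

\section{Lower bounds\label{app:low}}

\begin{lemma}\label{lem:low}
Fix $\kappa>0$, $B>B_*+\kappa$ and $\delta>0$. Put $T=\sqrt{2\log L}$,
$\Lambda=L/(T+1)$ and $\varepsilon=2B/\Lambda$. For all large $L$ there are
constants $b$ and $m_0$ such that, w.h.p.\ in the Gaussian model, some
$w\in\{0,\dots,L-4\}^N$ satisfies
\[
\|(\kappa-Aw-bs)_+\|\le\delta,\qquad|\bar w-m_0|\le\delta,\qquad
\sum_i(w_i/\Lambda)^8\le60N .
\]
\end{lemma}

The proof occupies the next three subsections. Choose $\beta<\beta_*$ so close to
$\beta_*$ that $B(\beta)+\kappa<B$ and $\beta\bar U\ge e^{3/2}$. This is possible
because $\beta_*\bar U=e^{3/2+H(\beta_*)}$. Note that $S(\beta)>0$.

We look for $w$ about $R$ levels away from a real reference point. We take $R$
large, then $L$ large, and then $N\to\infty$. Constants may depend on $\beta$ and
$\kappa$, but not on $R$ or $L$ unless indicated. Set
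\[
\eta=R^{-0.6},\qquad\chi=\frac1{\eta R^2}=R^{-1.4}.
\]

\subsection{Choice of the reference point}

Define the bounded functions
\[
\phi_1(z)=\begin{cases}R^{1.1},&z>0,\\0,&-\eta\le z\le0,\\
(e^{\beta|z|}-1)^{-1},&z<-\eta,\end{cases}
\qquad
u_1(z)=\kappa+\begin{cases}1/(\beta z),&z>\eta,\\R^{1.1},&z\le\eta.\end{cases}
\]
Since $U$ has a bounded density, for large $R$ we have
\begin{equation}
\E\,Uu_1(U)+\E\,|Z|\phi_1(-|Z|)\le\kappa+B(\beta)+C\eta^2R^{1.1}<B-c .\label{eq:cost}
\end{equation}
Choose smooth compactly supported $\tilde\phi_1,\tilde u_1$ within $1/R$ of
$\phi_1,u_1$, in $L^2$ of the laws of $Z$ and $G$ respectively. Put
\[
\phi=\phi_0+\frac{\tilde\phi_1}\Lambda,\quad\phi_0(z)=\min(z_+,T),\qquad
u=u_0+\frac{\tilde u_1}\Lambda,\quad
u_0(z)=\frac{(z-\Lambda^{-1/2})_++(z+\Lambda^{-1/2})_+}2 .
\]

The clipping at $T$ changes $\E\phi_0'$, $\E\phi_0'^2$ and $\E\phi_0^2$ by
$O(\Psi(T))=o(1/\Lambda)$. The smoothing gives $\E u_0(G)^2=V_*+O(\Lambda^{-3/2})$
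and $\E u_0'(G)^2\le V_*-c\Lambda^{-1/2}$. With $\varsigma=0$, the left side of
\eqref{eq:AT} is thus at most $1-c\Lambda^{-1/2}+O_R(1/\Lambda)<1$.

Using $\E\phi'(Z)=\E Z\phi(Z)$ and expanding to first order, we find
\[
\Gamma:=\frac{2\,\E\phi'(Z)}{\sqrt{pq}}
=1+\frac{B-\E\,U\tilde u_1(U)-\E\,|Z|\tilde\phi_1(-|Z|)+o_L(1)}\Lambda\ge1 ,
\]
by \eqref{eq:cost}. Apply Lemma~\ref{lem:amp} with error $1/(R\Lambda)$, and let
$b=\Lambda\sqrt p\,b_*$. Since $u_0(z)\ge z_+$, the first equation of
\eqref{eq:amp} gives, up to an error of norm $1/R$,
\[
\Lambda A\phi(h)+bs=\sqrt p\,\Lambda\big(\Gamma u(g)-g\big)
\ge\sqrt p\,\Gamma\,\tilde u_1(g).
\]
As $L\to\infty$ we have $\sqrt p\,\Gamma\to1$. The reference point
$w^0=\Lambda\phi_0(h)+\phi_1(h)$ therefore satisfies, w.h.p.,
\begin{equation}
\|(u_1(g)-Aw^0-bs)_+\|\le C/R .\label{eq:base}
\end{equation}

\subsection{Conditional second moment}

Condition on $\cF$. Here $o(1)$ refers to $N\to\infty$. Let
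\[
I=\{i:h_i>0\},\qquad J=\{i:h_i<-\eta\},\qquad\cT=\{\mu:g_\mu>\eta\},\qquad m=|\cT| .
\]
Then $|I|/n\to1$ and $m/n\to\omega\,\Prob(U>\eta)$. Once $\varepsilon<\eta$, we have
\begin{equation}
c\eta n\le|I|-m\le C\eta n .\label{eq:surplus}
\end{equation}

\emph{Candidate displacements.} Consider the following product law for
$v\in\R^N$. For $i\in I$, the coordinate $v_i$ lies in $\mathbb Z-w_i^0$ and has
weights proportional to $e^{-v_i^2/2R^2}$. For $i\in J$, the sum $w_i^0+v_i$ is
geometric with rate $\beta|h_i|$, so that $v_i$ is centred. Elsewhere $v_i=0$. By
Poisson summation, the coordinates in $I$ have the mean, variance and entropy of
$\mathcal N(0,R^2)$ up to $O(R^{-10})$. Put
\[
r_1^2=\E\|v_I\|^2=R^2+O(R^{-10}),\qquad r_2^2=\E\|v_J\|^2=O(1/\eta),\qquad
r^2=r_1^2+r_2^2 .
\]
Let $E=\cP+A^T\cU+\R\mathbf 1$. Let $\cV$ be the set of $v$ such that
\begin{itemize}
\item $|v_I|^2$, $|v_J|^2$ and the log-probabilities of $v_I$ and of $v_J$ are all
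within $n^{3/4}$ of their means;
\item $\|P_Ev\|\le1/R$, and the restriction of $v$ to $\{i:|v_i|>R^{1.1}\}$ has
norm $\|\cdot\|$ at most $1/R$.
\end{itemize}
Since $E$ has bounded dimension, Chebyshev's inequality shows that $\cV$ has
probability $1-o(1)$. Write
$H_\eta=\E[\mathfrak h(\beta|Z|);|Z|>\eta]=H(\beta)-O(\eta\log R)$. On $\cV$ the
vector $v_J$ takes at most $e^{nH_\eta+o(n)}$ values, and
\begin{equation}
n^{-1}\log|\cV|\ge\log(\sqrt{2\pi e}\,R)+H_\eta-O(R^{-10}).\label{eq:Vsize}
\end{equation}

\emph{Target stabilities.} Put $\lambda_\mu=\beta g_\mu$. Let
$\cY\subset\R^\cT$ be the set of $y$ with
\[
y_\mu\ge-1/\lambda_\mu\ \ (\mu\in\cT),\qquad\sum_\mu\lambda_\mu y_\mu\le0,\qquad
\|y\|^2\le C/\eta,\qquad\|P_\cU y\|\le1/R ,
\]
where $y$ is extended by zero outside $\cT$. Take independent centred exponential
variables with rates $\lambda_\mu$. With probability $1/2-o(1)$ they lie in $\cY$
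and satisfy $\sum_\mu\lambda_\mu y_\mu\ge-n^{3/4}$. On this event their density is
at most $e^{o(n)}\prod_\mu(\lambda_\mu/e)$. Hence
$\vol\cY\ge e^{-o(n)}\prod_\mu(e/\lambda_\mu)$.

Let $X_v=r(\tilde Av)_\cT/\|v\|$, which has independent $\mathcal N(0,r^2)$
entries. Let $\mathcal Z=\#\{v\in\cV:X_v\in\cY\}$. Then
\begin{equation}
P_*:=\Prob(X_v\in\cY)\ge(2\pi r^2)^{-m/2}e^{-C\chi n}\prod_\mu\frac e{\lambda_\mu},
\qquad n^{-1}\log\E\mathcal Z\ge S(\beta)-O(\eta\log R).\label{eq:first}
\end{equation}
We claim that
\begin{equation}
\E\mathcal Z^2\le e^{CnR^{-2.2}}(\E\mathcal Z)^2 .\label{eq:second}
\end{equation}
Fix $v\in\cV$. For $v'\in\cV$, let $\rho$ be the cosine of the angle between $v$
and $v'$, and let $P(\rho)=\Prob(X_v,X_{v'}\in\cY)$. We must bound
$\sum_{v'}P(\rho)/(|\cV|P_*^2)$. Put $d^2=2r^2(1-|\rho|)$, so that
$\min_\pm\|v\pm v'\|^2=d^2+o(1)$.

\emph{Close pairs: $d\le\log^2R$.} By Hermite expansion, $P(\rho)$ is a power
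series with nonnegative coefficients. So $P(\rho)\le P(|\rho|)$. At correlation
$|\rho|$, the half-sum and the difference of the two Gaussian vectors are
independent, with variances $r^2-d^2/4$ and $d^2$. Thus, for a standard Gaussian
vector $z$,
\[
P(\rho)\le\big(2\pi(r^2-d^2/4)\big)^{-m/2}\,\E\vol\big(\cY\cap(\cY+dz)\big).
\]
For $\tau\in[1/2,1]$, the indicator of $\cY$ is at most
$e^{-\tau\lambda\cdot y}\prod_\mu\mathbf 1\{y_\mu\ge-1/\lambda_\mu\}$. Integration
gives
\[
\vol\big(\cY\cap(\cY+t)\big)\le\prod_\mu
\frac{e^{2\tau-\tau\lambda_\mu|t_\mu|}}{2\tau\lambda_\mu}.
\]
Set $\psi(x)=\E e^{-x|Z|}$. Combining these bounds with \eqref{eq:first}, we get
\begin{equation}
\frac1n\log\frac{P(\rho)}{P_*}\le F(\tau,d)+O(\eta\log R),\qquad
F(\tau,d)=2\tau-1-\log2\tau+\E\log\psi(\tau\beta Ud).\label{eq:F}
\end{equation}
Next, sum $e^{-a|v\pm v'|^2}$ over $v'$, either on $I\cup J$ or on $I$ alone, and
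use \eqref{eq:poisson}. For any $a>0$, the number of $v'$ at distance at most $d$
is at most $e^{nD(a,d)+o(n)}$, where
\begin{equation}
D(a,d)=ad^2+\log\vartheta(a)+\min\{\log\vartheta(a),H(\beta)\}.\label{eq:D}
\end{equation}
By Lemma~\ref{lem:pair} below, $a$ and $\tau$ can be chosen so that
$D+F\le S(\beta)-c/(1+d^2)$. By continuity, after halving $c$, finitely many short
intervals with fixed $(a,\tau)$ cover $0\le d\le\log^2R$. Since
$\eta\log R\ll\log^{-4}R$, \eqref{eq:first} shows that the close pairs contribute
$o(1)$.

\emph{Distant pairs: $d>\log^2R$.} The joint density of $(X_v,X_{v'})$, divided by
the product of its marginals, is at most
$(1-\rho^2)^{-m/2}\exp(|\rho|(|y|^2+|y'|^2)/2r^2)$. Hence
\begin{equation}
P(\rho)/P_*^2\le(1-\rho^2)^{-m/2}e^{C\chi|\rho|n}.\label{eq:far1}
\end{equation}
Let $\rho_1$ be the cosine between $v_I$ and $v'_I$, and sort the $v'$ into bins of
width $1/n$ in $\rho_1$. Put $R'=\max(R\sqrt{1-\rho_1^2},\log R)$. We have
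$\|v'_I-\rho_1v_I\|^2=r_1^2(1-\rho_1^2)+o(1)$. By \eqref{eq:poisson} with
$a=1/(2R'^2)$, and by \eqref{eq:Vsize}, the fraction of $\cV$ in a bin is at most
\begin{equation}
(R'/R)^{|I|}e^{CnR^{-10}}.\label{eq:far2}
\end{equation}

If $R'=\log R$, then $1-\rho^2\ge d^2/(2r^2)\ge(R'/R)^2$. By \eqref{eq:surplus},
the product of \eqref{eq:far1} and \eqref{eq:far2} is at most
$(R'/R)^{c\eta n}e^{C\chi n}\le1$.

Otherwise, put $x=|\rho_1|$ and $t=r_2^2/r^2=O(\chi)$. Then
$|\rho|\le x+t(1-x)+o(1)$, which implies
\[
1-\rho^2\ge(1-x^2)(1-t^2-2tx)-o(1).
\]
By \eqref{eq:surplus}, the product of \eqref{eq:far1} and \eqref{eq:far2} is at
most
\[
\exp\big(n[-c\eta x^2+C\chi x+C\chi^2]\big)\le e^{Cn\chi^2/\eta}=e^{CnR^{-2.2}} .
\]
This proves \eqref{eq:second}.

\subsection{End of the proof of Lemma~\ref{lem:low}}

By \eqref{eq:second}, $\Prob(\mathcal Z>0)\ge e^{-CnR^{-2.2}}$. The quantity
$\min_{v\in\cV,\,y\in\cY}\|X_v-y\|$ is an $(r/\sqrt n)$-Lipschitz function of the
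standard Gaussian matrix $\sqrt n\tilde A$. By Gaussian concentration, it is
w.h.p.\ at most $CR\cdot R^{-1.1}=CR^{-0.1}$.

Choose minimizers $v,y$ using only the rows in $\cT$. The entries of $\tilde Av$
outside $\cT$ are then independent $\mathcal N(0,\|v\|^2)$ variables. W.h.p.\ their
projection on $\cU$ has norm $o(1)$, and their excess below $-R^{1.1}$ has norm at
most $1/R$. By the definitions of $\cY$ and $u_1$,
\[
\|P_\cU\tilde Av\|\le CR^{-0.1},\qquad
\|(\kappa-u_1(g)-\tilde Av)_+\|\le CR^{-0.1}.
\]
By Lemma~\ref{lem:amp}(c),
\[
Av-P_{\cU^\perp}\tilde Av=P_\cU Av+P_{\cU^\perp}(A-\tilde A)P_\cP v ,
\]
and the right side has norm at most $C\|P_Ev\|\le C/R$. With \eqref{eq:base}, the
integer vector $w=w^0+v$ satisfies $\|(\kappa-Aw-bs)_+\|\le CR^{-0.1}$.

Wherever $|v_i|>R^{1.1}$, replace $w_i$ by $\lfloor w_i^0\rfloor$. This moves $w$
by at most $2/R$. Afterwards
\[
0\le w_i\le\Lambda\phi_0(h_i)+2R^{1.1}\le L-4 .
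\]
The moment bound follows from $\E Z_+^8=52.5$. Since $\mathbf 1\in E$, the mean
$\bar w$ is within $C/R$ of $m_0=\E[\Lambda\phi_0(Z)+\phi_1(Z)]$. Taking $R$ large
in terms of $\delta$ completes the proof. \qed

\subsection{Exact solutions}

Fix $\kappa$ and $B>B_*+\kappa$, and take $\gamma$ as in Lemma~\ref{lem:repair}.
Apply Lemma~\ref{lem:low} with $\delta=\gamma^2/2$. By Lemma~\ref{lem:univ}, its
conclusion holds in the original model, with $\gamma^2$ in place of $\delta$ in the
first inequality.

Set $\theta=f(m_0+2\gamma)$. In Lemma~\ref{lem:repair} we can choose
$t=2+O(\gamma)$ so that the offset of $w+x$, as defined in \eqref{eq:stab}, is
exactly $b$. Then $w+x\in[0,L]^N$, and
\begin{equation}
s^\mu\big(\xi^\mu\cdot(w+x)-\theta N\big)\ge\frac\kappa2\sqrt{nf(1-f)}
\qquad\text{for all }\mu .\label{eq:margin}
\end{equation}

\emph{Equally spaced states.} Only the coordinates in $I_0$ can be fractional. By
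\eqref{eq:spencer}, they can be rounded to adjacent integers while changing each
$\xi^\mu\cdot(w+x)$ by at most $C\sqrt{N\gamma\log(1/\gamma)}$. For small $\gamma$
this is less than the margin in \eqref{eq:margin}. So solutions exist w.h.p.\ at
$\varepsilon=2B(T+1)/L$. Letting $\kappa\downarrow0$ and $B\downarrow B_*$
completes the proof of Theorem~\ref{thm:cap}. \qed

\emph{Unevenly spaced states.} Let $\cL_\Lambda$ subdivide $[0,\Lambda]$ into
$\lceil\Lambda\rceil$ equal gaps, and each interval $[2^j\Lambda,2^{j+1}\Lambda]$,
$0\le j\le\log_2\Lambda$, into $\lceil2^{-j}\Lambda\rceil$ equal gaps. For large
$\Lambda$ this set has at most $4\Lambda$ states and extends at least to
$\Lambda^2\ge L$. The gap around a point $t$ has length at most $1+(t/\Lambda)^2$.

Let $\Delta_i$ be the length of the gap containing $w_i+x_i$. By the moment bound,
$\sum_i\Delta_i^4\le CN$. Order the coordinates by decreasing $\Delta_i$. Those
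with ranks in $[k,2k)$ have $\Delta_i\le(CN/k)^{1/4}$. Apply \eqref{eq:spencer} to
each such block, for $k=1,2,4,\dots$, with columns scaled by $\Delta_i$. This
rounds $w+x$ into $\cL_\Lambda^N$ with total error at most
\[
C\sum_{k=1,2,4,\dots\le N}(N/k)^{1/4}\sqrt{k\log(2+M/k)}\le C\sqrt N ,
\]
where $C$ does not depend on $\kappa$. For a large fixed $\kappa$,
\eqref{eq:margin} shows that the result is a solution. Thus
\begin{equation}
\alpha_-(\cL_\Lambda)\ge\alpha_\infty(1-C/\Lambda).\label{eq:uneven}
\end{equation}

\section{The inequality for close pairs\label{app:pair}}

\begin{lemma}\label{lem:pair}
Suppose that $S(\beta)>0$ and $\lambda:=\beta\bar U\ge e^{3/2}$. There is $c>0$
such that, for every $d\ge0$, the functions in \eqref{eq:F} and \eqref{eq:D}
satisfy
\[
D(a,d)+F(\tau,d)\le S(\beta)-\frac c{1+d^2}
\]
for some $a>0$ and $\tau\in[1/2,1]$.
\end{lemma}

\begin{proof}
Since $\int_0^\infty\mathfrak h=\pi^2/3$ and $\bar U\le1$, we have
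$H(\beta)\le2.63/\beta\le2.63/\lambda$. So $S(\beta)>0$ forces $\lambda<7$. We also
use $\lambda\ge4.48$, and $\log\vartheta(a)\le2e^{-a}$ for $a\ge1$.

The function $\log\psi$ is decreasing and convex, and vanishes at $0$. It is
concave as a function of $\log x$. Indeed, $-x\psi'(x)/\psi(x)$ is the mean of the
density proportional to $e^{-t-t^2/2x^2}$ on $t>0$, and this mean increases with
$x$. Jensen's inequality therefore gives
\[
F(\tau,d)\le2\tau-1-\log2\tau+\log\psi(\tau\lambda d).
\]
This step removes the dependence on the coding rate.

\emph{Case $d\ge0.4$.} Take $a=1/(2d^2)$ and $\tau=1$, and bound the minimum in
\eqref{eq:D} by $H(\beta)$. With $x=\lambda d$, \eqref{eq:poisson} gives
\[
D+F-S(\beta)\le\log\vartheta(2\pi^2d^2)+\log\big(\sqrt{\pi/2}\,x\psi(x)\big).
\]
Here $\sqrt{\pi/2}\,\psi(x)$ is the Gaussian Mills ratio. By Laplace's continued
fraction it is at most $(x^2+2)/(x^3+3x)$. The right side is thus at most
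$2e^{-2\pi^2d^2}-1/(49d^2+3)$. The function $2(49d^2+3)e^{-2\pi^2d^2}$ decreases
for $d\ge0.4$ and is below $0.93$ at $d=0.4$. Hence
$D+F-S(\beta)\le-0.07/(49d^2+3)$.

\emph{Case $0<d\le0.4$.} It suffices to obtain $D+F\le0$. For $a\ge1$,
\[
D\le D_0:=ad^2+4e^{-a},\qquad
F\le F_0:=2\tau-1-\log2\tau+\log\psi(4.48\,\tau d).
\]
Using $\psi(x)=2e^{x^2/2}\Psi(x)$, we find the following values.
\begin{center}
\begin{tabular}{ccc|cc}
$d$ & $a$ & $\tau$ & $D_0\le$ & $F_0\le$\\\hline
$0.3$ & $3.8$ & $1/2$ & $0.44$ & $-0.46$\\
$0.3$ & $3.3$ & $3/4$ & $0.45$ & $-0.55$\\
$0.4$ & $3.3$ & $3/4$ & $0.68$ & $-0.72$
\end{tabular}
\end{center}
At fixed $(a,\tau)$ the sum $D_0+F_0$ is convex in $d$, so the last two rows cover
$[0.3,0.4]$. For $d\le0.3$, take $\tau=1/2$ and $a=3.8+\log(0.3/d)$. The product
$ad$ increases with $d$, so $D_0\le0.44\,d/0.3$. By convexity,
$F_0\le-0.46\,d/0.3$.

\emph{Case $d=0$.} Take $\tau=1/2$ and $a$ so large that $4e^{-a}\le S(\beta)/2$.
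\end{proof}

\section{Replica-symmetric entropy for uneven states\label{app:RS}}

We prove Theorem~\ref{thm:alph}(ii). Take the largest $L$ for which the scale
$\Lambda$ of Lemma~\ref{lem:low} satisfies $4\Lambda\le K/2$. Then $\Lambda$ is of
order $K$. Let $\cL$ consist of $\cL_\Lambda/\Lambda$ together with
$\lfloor K/2\rfloor$ distinct points of $[0,K^{-2}]$. Rescaling the states does not
change the capacity, and adding states cannot reduce it. So \eqref{eq:uneven} gives
$\alpha_-(\cL)\ge\alpha_\infty(1-C/K)$.

Define a random state $W$ as follows. If $Z>0$, it is the point of $\cL$ nearest to
$Z$. If $Z\le0$, it is uniform on the $\lfloor K/2\rfloor$ added points. Its
conditional entropy given $Z$ is $\frac12\log\lfloor K/2\rfloor$. The bound on the
gaps gives $\E(W-Z_+)^2\le C/K^2$, and clearly $\E Z_-W\le K^{-2}$. With
$Q=\E W^2$, it follows that
\[
2(\E ZW)^2/Q\ge1-C/K^2 .
\]

Use this $Q$ and $b=\sqrt Q\,b_*$ in \eqref{eq:RS}. For a given $q$, put
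$t=Q/(Q-q)\ge1$ and choose $\sqrt{\hat q}=\E ZW/(Q-q)$. By the Gibbs variational
inequality, for every $\hat Q$ the first three terms of \eqref{eq:RS} sum to at
least
\[
\frac12\log\lfloor K/2\rfloor+\frac{(\E ZW)^2}{2(Q-q)}
\ge\frac12\log\lfloor K/2\rfloor+\frac t4\Big(1-\frac C{K^2}\Big).
\]

The argument of $\Psi$ in \eqref{eq:RS} is $X=\sqrt t\,(\sqrt{1-1/t}\,Z-sb_*)$.
Jensen's inequality gives $\E X_+^2\le tV_*$, and we have
$\Prob(X>0)=V_*+O(1/t)$. Moreover $\log\Psi(x)\ge-x_+^2/2-\log(1+x_+)-1$ and
$\alpha V_*=\omega/2$. The last term of \eqref{eq:RS} is therefore at least
$-\omega t/4-\frac14\log t-C$. Minimizing the total over $t$ gives, for
$K^2\varepsilon>C$,
\[
\Phi_{\rm RS}\ge\frac14\log(K^2\varepsilon-C)-C .
\]
This is positive once $K^2\varepsilon$ exceeds a constant. \qed

\end{document}
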